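\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\stoch}{\stackrel{\mathsf{P}}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}

\title{A short proof of asymptotic normality in a spatial unit root
autoregressive model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baran and Pap proved that the least squares estimator in the model
$X_{k,\ell}=\alpha X_{k-1,\ell}+\beta X_{k,\ell-1}+\gamma
X_{k-1,\ell-1}+\varepsilon_{k,\ell}$ is asymptotically normal on a part of
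each face, on four edges and at the vertices of the tetrahedron of
stability. We give a short, self-contained proof, in which local limit
theorems and pointwise covariance estimates are replaced by a comparison of
two matrix norms. The proof needs four moments instead of eight, covers the
whole of each open face, and gives the limiting covariance matrix in closed
form.

\medskip
\noindent{\bf Key words:} Spatial autoregression, unit roots, least squares,
quadratic forms.
\end{abstract}

\section{Introduction}\label{sec:intro}

Autoregressions indexed by the planar lattice serve as models for field
trials, digital images and geographical data (see \citealp{br}). The first
order unilateral model with zero boundary values is
\begin{equation}\label{model}
\begin{cases}
X_{k,\ell}=\alpha X_{k-1,\ell}+\beta X_{k,\ell-1}+\gamma X_{k-1,\ell-1}
 +\varepsilon_{k,\ell}, & k,\ell\geq1,\\
X_{k,0}=X_{0,\ell}=0, & k,\ell\geq0.
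\end{cases}
\end{equation}

In a time series, a unit root destroys the asymptotic normality of the least
squares estimator (LSE); see \citet{cw}. In the plane, normal limits persist.
For the doubly geometric model $\gamma=-\alpha\beta$ of \citet{martin}, this
was found for Gauss--Newton estimators by \citet{bkr,brf}. For $\gamma=0$ and
triangular samples, the LSE was treated by \citet{bpz1,bpz2}. With three free
parameters, \citet{baran} described the growth of the variances, and
\citet{bp} obtained the limit law of the LSE. The purpose of this paper is to
give a simple proof of the last result.

Write $\theta:=(\alpha,\beta,\gamma)^\top$. The domain of stability of
\eqref{model} is the open tetrahedron with vertex set
\[
\mathcal V:=\{(1,1,-1),\,(1,-1,1),\,(-1,1,1),\,(-1,-1,-1)\}
\]
\citep{br}. Its boundary consists of three parts. While listing them we
define two auxiliary numbers $\sigma$ and $\tau$.

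\smallskip\noindent
{\sc Case A.} The union $\mathcal F$ of the open faces. Here
$\theta\in(-1,1)^3$ and $\sigma\alpha+\tau\beta+\sigma\tau\gamma=1$ for a
unique pair $\sigma,\tau\in\{-1,1\}$. The subset on which $\sigma\alpha\geq0$
and $\tau\beta\geq0$ is denoted by $\mathcal F_+$.

\smallskip\noindent
{\sc Case B.} The open edges. They form three pairs
$\mathcal E_1,\mathcal E_2,\mathcal E_3$, on which $|\alpha|=1$, $|\beta|=1$
and $|\gamma|=1$, respectively. On $\mathcal E_1\cup\mathcal E_2$ we have
$\gamma=-\alpha\beta$, and we put $(\sigma,\tau):=(\alpha,\beta)$.

\smallskip\noindent
{\sc Case C.} The vertices. Again $\gamma=-\alpha\beta$, and we put
$(\sigma,\tau):=(\alpha,\beta)$.

\smallskip
Let $R:=\{1,\dots,n\}\times\{1,\dots,m\}$, where $n,m\geq2$, and let
$Z_{k,\ell}:=(X_{k-1,\ell},X_{k,\ell-1},X_{k-1,\ell-1})^\top$. The LSE based
on $R$ is
\[
\widehat\theta_{n,m}:=
\Big(\sum_{(k,\ell)\in R}Z_{k,\ell}Z_{k,\ell}^\top\Big)^{-1}
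\sum_{(k,\ell)\in R}X_{k,\ell}Z_{k,\ell}.
\]
Throughout, limits are taken as $n,m\to\infty$ with $m/n\to c\in(0,\infty)$.

\begin{Thm}\label{main}
Suppose that the innovations in \eqref{model} are independent, with
$\E\,\varepsilon_{k,\ell}=0$, $\Var\varepsilon_{k,\ell}=1$ and
$\mu:=\sup_{k,\ell}\E\,\varepsilon_{k,\ell}^4<\infty$. If
$\theta\in\mathcal F\cup\mathcal E_1\cup\mathcal E_2\cup\mathcal V$, then
$\widehat\theta_{n,m}$ exists with probability tending to one, and
\[
(nm)^{\nu}\big(\widehat\theta_{n,m}-\theta\big)\distr
\mathcal N\big(0,\mathcal H^\top\Lambda\mathcal H\big),\qquad
\mathcal H:=\begin{bmatrix}1&0&-\tau\\0&1&-\sigma\end{bmatrix},
\]
where $\nu$ and $\Lambda=\diag(\lambda_1,\lambda_2)$ are given by
\begin{alignat*}{3}
\nu&=1/2,\qquad&
\Lambda&=(1-\sigma\tau\gamma)\diag(1-\sigma\alpha,\,1-\tau\beta)\qquad&
&\text{if }\theta\in\mathcal F,\\
\nu&=1/2,&
\Lambda&=\diag(1-\alpha^2,\,1-\beta^2)&
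&\text{if }\theta\in\mathcal E_1\cup\mathcal E_2,\\
\nu&=3/4,&
\Lambda&=2\diag(c^{1/2},\,c^{-1/2})&
&\text{if }\theta\in\mathcal V.
\end{alignat*}
\end{Thm}

Theorem 1.1 of \citet{bp} concerns
$\mathcal F_+\cup\mathcal E_1\cup\mathcal E_2\cup\mathcal V$ and assumes
bounded eighth moments. On $\mathcal F_+$ it expresses the covariance through
double series, whose evaluation was left open. We match the two formulations
and sum these series at the end of Section \ref{sec:main}. The edges
$\mathcal E_3$ are outside the scope of both theorems.

Two formulas in the preprint of \citet{bp} need amending. The covariance
printed for $\mathcal F_+$ is valid for $\sigma=\tau=1$, and on the other
three faces it must be transformed by the change of signs described below.
The covariance printed for $\mathcal V$ is valid only for $c=1$; their proof
is written out for $m=n$.

We start by changing the regressors. Put $N:=nm$, order $R$
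lexicographically, and regard arrays indexed by $R$, such as
$\varepsilon:=(\varepsilon_{k,\ell})$, as vectors in $\mathbb R^N$ with the
Euclidean norm $|\cdot|$. Define the vectors
\[
Y_1:=(X_{k-1,\ell}-\tau X_{k-1,\ell-1}),\quad
Y_2:=(X_{k,\ell-1}-\sigma X_{k-1,\ell-1}),\quad
Y_3:=(X_{k-1,\ell-1}),
\]
and let $s_i:=(\E|Y_i|^2)^{1/2}$. Suppressing $n$ and $m$ in the notation, set
\[
A:=\Big(\frac{Y_i^\top\varepsilon}{s_i}\Big)_{i=1}^3,\qquad
B:=\Big(\frac{Y_i^\top Y_j}{s_is_j}\Big)_{i,j=1}^3,\qquad
D:=\diag(s_1,s_2,s_3).
\]
Let $L$ be the matrix obtained by appending the row $(0,0,1)$ to
$\mathcal H$. The new regressors at $(k,\ell)$ are $LZ_{k,\ell}$, and
$\det L=1$. Hence the LSE exists exactly when $B$ is invertible, and then
\begin{equation}\label{error}
\widehat\theta_{n,m}-\theta=L^\top D^{-1}B^{-1}A.
\end{equation}

We have $Y_i=M_i\varepsilon$ with non-random matrices $M_i$, so $s_i$ is the
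Frobenius norm $\|M_i\|_{\Fr}$. The operator norm is denoted by $\|\cdot\|$.
The theorem follows from three propositions, the first of which is
deterministic.

\begin{Pro}\label{norms}
Under the conditions of Theorem \ref{main},
\begin{itemize}
\item[\rm(a)] $N^{2\nu}D^{-2}\to\diag(\lambda_1,\lambda_2,0)$;
\item[\rm(b)] $\E B\to I_3$;
\item[\rm(c)] $\|M_i\|=o(s_i)$ for $i=1,2$, and also for $i=3$ if
$\theta\notin\mathcal V$.
\end{itemize}
\end{Pro}

\begin{Pro}\label{Bn}
Under the same conditions, $B-\diag(1,1,B_{33})\stoch0$ and
$1/B_{33}=O_{\Prob}(1)$, the latter meaning that
$\lim_{\delta\downarrow0}\limsup\Prob(B_{33}\leq\delta)=0$.
\end{Pro}

\begin{Pro}\label{An}
Under the same conditions, $(A_1,A_2)^\top\distr\mathcal N(0,I_2)$ and
$A_3=O_{\Prob}(1)$.
\end{Pro}

The change of regressors is a version of the canonical form of \citet{ssw}.
The closest earlier simplification is that of \citet{bps}, who used this form
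for $\gamma=0$, also with four moments. Their proof still rests on covariance
estimates drawn from local limit theorems. So does that of \citet{bp}, where
the differences $Y_1,Y_2$ with $\sigma=\tau=1$ enter through expansions of a
determinant and an adjugate. Here Proposition \ref{norms}(c) takes the place
of those estimates, and on the faces we never need to find the order of
$s_3$. A condition of type (c) is classical in the central limit theory of
quadratic forms (see \citealp{dejong}, and the account in \citealp{gtt}). The
martingale argument of Section \ref{sec:A} is also standard there (see, for
example, \citealp{kp}).

Finally, in Cases A and C we may assume $\sigma=\tau=1$, by the change of
signs used in \citet{bp}. Let $J:=\diag(\sigma,\tau,\sigma\tau)$. The field
$\sigma^k\tau^\ell X_{k,\ell}$ satisfies \eqref{model} with innovations
$\sigma^k\tau^\ell\varepsilon_{k,\ell}$ and parameter $J\theta$, for which
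both signs equal $1$ and $\Lambda$ is unchanged. In the new field, the
$(k,\ell)$ entries of $Y_1,Y_2,Y_3$ are the old ones multiplied by
$\sigma^k\tau^\ell$ and by $\sigma,\tau,\sigma\tau$, respectively. Thus $s_i$
and $\|M_i\|$ stay the same, while $A$ and $B$ become $JA$ and $JBJ$. None of
the three propositions is affected.

\section{Covariance structure}\label{sec:cov}

For a real formal power series $f=\sum_{p,q\geq0}f[p,q]z^pw^q$, let
$\|f\|_2\in[0,\infty]$ be the $\ell^2$ norm of its coefficients, and let
$\langle\cdot,\cdot\rangle$ be the corresponding inner product. Define the
$N\times N$ matrix $M(f)$ by
\[
(M(f)x)_{k,\ell}:=\sum_{p<k,\ q<\ell}f[p,q]\,x_{k-p,\ell-q},
\qquad (k,\ell)\in R.
\]
This is $f$ evaluated at the commuting nilpotent shifts $M(z)$ and $M(w)$,
so $M(fg)=M(f)M(g)$. With $\varphi:=1-\alpha z-\beta w-\gamma zw$, the model
reads $M(\varphi)X=\varepsilon$. Therefore $M_i=M(f_i)$, where
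\[
f_1:=\frac{z(1-\tau w)}{\varphi},\qquad
f_2:=\frac{w(1-\sigma z)}{\varphi},\qquad
f_3:=\frac{zw}{\varphi}.
\]
These series have no constant term, so each $M_i$ is strictly lower
triangular.

Counting how often each coefficient occurs in the matrices, we get
\begin{equation}\label{trace}
\tr\big(M(f)^\top M(g)\big)
=N\sum_{p<n,\ q<m}\Big(1-\frac pn\Big)\Big(1-\frac qm\Big)f[p,q]\,g[p,q].
\end{equation}
For $f=f_i$ and $g=f_j$ this is $\E\,Y_i^\top Y_j$. Since the shifts are
contractions,
\begin{equation}\label{op}
\|M(f)\|\leq\sum_{p<n,\ q<m}|f[p,q]|\leq\sqrt N\,\|f\|_2 .
\end{equation}
Now let $\psi$ be a series in $w$ alone, with radius of convergence greater
than $1$. For each fixed $k$, the matrix $M(\psi)$ multiplies
$\sum_\ell x_{k,\ell}w^\ell$ by $\psi$ and discards the powers above $w^m$.
Parseval's identity therefore gives
\begin{equation}\label{sup}
\|M(\psi)\|\leq\max_{|w|=1}|\psi(w)|.
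\end{equation}

\begin{Lem}\label{soft}
For power series $f$ and $g$ the following hold.
\begin{itemize}
\item[\rm(i)] $N^{-1}\|M(g)\|_{\Fr}^2\to\|g\|_2^2$, whether this is finite
or not.
\item[\rm(ii)] If $\|f\|_2,\|g\|_2<\infty$, then
$N^{-1}\tr(M(f)^\top M(g))\to\langle f,g\rangle$.
\item[\rm(iii)] If $\|f\|_2<\infty$, then $\|M(f)\|=o(\sqrt N)$.
\item[\rm(iv)] If $\|f\|_2<\infty=\|g\|_2$, then
$\tr(M(f)^\top M(g))=o\big(\sqrt N\,\|M(g)\|_{\Fr}\big)$.
\end{itemize}
\end{Lem}

\begin{proof}
The weights in \eqref{trace} increase to $1$, so (i) and (ii) follow from
monotone and dominated convergence. For the rest, fix $\delta>0$ and split
$f$ into a polynomial and a remainder of $\ell^2$ norm at most $\delta$. By
\eqref{op}, \eqref{trace} and the Cauchy--Schwarz inequality,
\[
\|M(f)\|\leq O(1)+\delta\sqrt N,\qquad
\big|\tr(M(f)^\top M(g))\big|\leq O(N)+\delta\sqrt N\,\|M(g)\|_{\Fr}.
\]
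The first bound proves (iii). The second proves (iv), because there
$\sqrt N=o(\|M(g)\|_{\Fr})$ by (i).
\end{proof}

We shall also use the familiar variance bound for quadratic forms.

\begin{Lem}\label{var}
If $G$ and $K$ are non-random $N\times N$ matrices, then
\[
\Var\big((G\varepsilon)^\top K\varepsilon\big)
\leq2\mu\,\|G\|^2\,\|K\|_{\Fr}^2 .
\]
\end{Lem}

\begin{proof}
Put $Q:=G^\top K$. With $u,v$ running over $R$,
\[
\varepsilon^\top Q\varepsilon-\tr Q
=\sum_uQ_{uu}(\varepsilon_u^2-1)
+\sum_{u<v}(Q_{uv}+Q_{vu})\varepsilon_u\varepsilon_v .
\]
The summands are uncorrelated and $\mu\geq1$, so the variance is at most
$2\mu\|Q\|_{\Fr}^2$. Moreover, $\|Q\|_{\Fr}\leq\|G\|\,\|K\|_{\Fr}$.
\end{proof}

\section{Proof of Proposition \ref{norms}}\label{sec:norms}

\noindent{\bf Faces.} Let $\theta\in(-1,1)^3$ and $\alpha+\beta+\gamma=1$.
With $a:=1-\beta w$ and $r:=(\alpha+\gamma w)/a$ we have $\varphi=a(1-rz)$,
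whence
\begin{equation}\label{expand}
f_1=\sum_{k\geq0}z^{k+1}\,\frac{(1-w)r^k}{a},\qquad
f_3=\sum_{k\geq0}z^{k+1}\,\frac{wr^k}{a}.
\end{equation}
On the circle $|w|=1$,
\[
|a|^2\big(1-|r|^2\big)=|1-\beta w|^2-|\alpha+\gamma w|^2=\lambda_1|1-w|^2 .
\]
Indeed, the last two expressions are affine in $\operatorname{Re}w$ and
vanish at $w=1$, and their slopes agree because
$\beta+\alpha\gamma=(1-\alpha)(1-\gamma)=\lambda_1$. As $\lambda_1>0$, it
follows that $|r|\leq1$ on the circle and that
\begin{equation}\label{flat}
\sum_{k\geq0}\Big|\frac{(1-w)r^k}{a}\Big|^2=\frac1{\lambda_1},
\qquad |w|=1,\ w\neq1 .
\end{equation}
Let $\int$ denote the mean over the circle. By Parseval's identity,
\eqref{expand} and \eqref{flat},
\begin{equation}\label{l2}
\|f_1\|_2^2=\frac1{\lambda_1},\qquad
\|f_2\|_2^2=\frac1{\lambda_2},\qquad
\|f_3\|_2^2=\int\frac1{\lambda_1|1-w|^2}=\infty ,
\end{equation}
where the second formula is the first with $(z,\alpha)$ and $(w,\beta)$
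interchanged. Next, the identity $\varphi=a(1-z)+(1-\alpha)z(1-w)$ gives
\[
f_2=\frac wa-(1-\alpha)\frac wa\,f_1 .
\]
The series $w/a$ contains no $z$, so it is orthogonal to $f_1$. It also has
no constant term. Using \eqref{flat} once more, we obtain
\begin{equation}\label{orth}
\langle f_2,f_1\rangle=-\frac{1-\alpha}{\lambda_1}\int\frac wa=0 .
\end{equation}

Now (a) follows from \eqref{l2} and Lemma \ref{soft}(i). In particular, $s_1$
and $s_2$ have exact order $\sqrt N$, and $\sqrt N=o(s_3)$. Statement (b)
then follows from \eqref{orth} and Lemma \ref{soft}(ii),(iv), and statement
(c) for $i=1,2$ from Lemma \ref{soft}(iii). Lastly, $M(z)^n=0$, so
\eqref{expand} and \eqref{sup} yield
\[
\|M_3\|\leq\sum_{k<n}\big\|M(wr^k/a)\big\|\leq\frac n{1-|\beta|}
=O(\sqrt N)=o(s_3).
\]

\noindent{\bf Edges and vertices.} Here $\varphi=(1-\alpha z)(1-\beta w)$, so
\[
f_1=\frac z{1-\alpha z},\qquad f_2=\frac w{1-\beta w},\qquad f_3=f_1f_2 .
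\]
No two of these series share a monomial, so \eqref{trace} gives $\E B=I_3$.
It also gives $s_3^2=s_1^2s_2^2/N$. By \eqref{trace} and \eqref{op},
\begin{alignat*}{3}
s_1^2&\sim N/(1-\alpha^2),\qquad&\|M_1\|&\leq1/(1-|\alpha|)\qquad&
&\text{if }|\alpha|<1,\\
s_1^2&=N(n-1)/2,&\|M_1\|&\leq n&&\text{if }|\alpha|=1,
\end{alignat*}
and the same holds for $s_2,M_2$ with $\beta,m$ in place of $\alpha,n$. This
proves the parts of (a) and (c) that concern $i=1,2$. On an edge, $s_3$ has
exact order $n^{3/2}$, while $N^\nu=O(n)$ and
$\|M_3\|\leq\|M_1\|\,\|M_2\|=O(n)$. At a vertex, $s_3\sim N/2$, while
$N^\nu=N^{3/4}$. This proves the parts that concern $i=3$. \qed

\section{Proof of Proposition \ref{Bn}}\label{sec:B}

For $i\leq j$, Lemma \ref{var} gives $\Var B_{ij}\leq2\mu\|M_i\|^2/s_i^2$.
By Proposition \ref{norms}(b),(c), every entry of $B$ therefore converges in
probability to the corresponding entry of $I_3$, except possibly $B_{33}$ at
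a vertex.

It remains to bound $B_{33}$ from below for $\theta=(1,1,-1)^\top$. In this
case $X_{k,\ell}=\sum_{p=1}^k\sum_{q=1}^\ell\varepsilon_{p,q}$. Put
\[
\zeta:=N^{-3/2}\sum_{(k,\ell)\in R}X_{k-1,\ell-1}
=N^{-1/2}\sum_{(p,q)\in R}\Big(1-\frac pn\Big)\Big(1-\frac qm\Big)
\varepsilon_{p,q}.
\]
This is a sum of independent centred variables. Their variances have a sum
tending to $1/9$, and their fourth moments have a sum of at most $\mu/N$. By
Lyapunov's theorem, $\zeta\distr\mathcal N(0,1/9)$. Since $s_3\leq N$, the
Cauchy--Schwarz inequality gives $B_{33}\geq N^{-2}|Y_3|^2\geq\zeta^2$. The
limit law of $\zeta$ has no atom at $0$, so $1/B_{33}=O_{\Prob}(1)$. \qed

\section{Proof of Proposition \ref{An}}\label{sec:A}

We use the martingale central limit theorem
\citep[Theorem 35.12]{billingsley} in Lyapunov's form. If the rows $(\xi_u)$
of an array are martingale difference sequences, the sum of the conditional
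variances tends to $1$ in probability, and $\sum_u\E\,\xi_u^4\to0$, then
$\sum_u\xi_u\distr\mathcal N(0,1)$.

Fix $t_1,t_2$ with $t_1^2+t_2^2=1$, and let $G:=t_1M_1/s_1+t_2M_2/s_2$. Then
$\|G\|_{\Fr}^2\leq2$, and $\|G\|\to0$ by Proposition \ref{norms}(c). We have
\[
t_1A_1+t_2A_2=\sum_{u\in R}\xi_u,\qquad
\xi_u:=\varepsilon_u\,(G\varepsilon)_u .
\]
As $G$ is strictly lower triangular, the $\xi_u$ are martingale differences
for the filtration generated by the $\varepsilon_u$ in lexicographic order.
By Proposition \ref{Bn}, the sum of their conditional variances is
\[
|G\varepsilon|^2=\sum_{i,j=1}^2t_it_jB_{ij}\stoch1 .
\]
Let $G_u$ be row $u$ of $G$. Then $\E(G\varepsilon)_u^4\leq3\mu|G_u|^4$ and
$|G_u|\leq\|G\|$, so
\[
\sum_u\E\,\xi_u^4\leq3\mu^2\sum_u|G_u|^4
\leq3\mu^2\|G\|^2\|G\|_{\Fr}^2\to0 .
\]
Thus $t_1A_1+t_2A_2\distr\mathcal N(0,1)$, and the Cram\'er--Wold device gives
the first assertion. The variable $A_3$ is a sum of martingale differences of
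the same form, so $\E A_3^2=\E|Y_3|^2/s_3^2=1$. This gives the second. \qed

\section{Proof of Theorem \ref{main}}\label{sec:main}

Let $\Delta:=\diag(1,1,B_{33})$. By Proposition \ref{Bn}, $\Delta$ is
invertible with probability tending to one, and $\Delta^{-1}B\stoch I_3$.
Hence $B$, too, is invertible with probability tending to one. By
Propositions \ref{Bn} and \ref{An}, $\Delta^{-1}A=O_{\Prob}(1)$, so
\[
B^{-1}A=(\Delta^{-1}B)^{-1}\Delta^{-1}A
=(A_1,\,A_2,\,A_3/B_{33})^\top+o_{\Prob}(1).
\]
Substituting this into \eqref{error} and applying Propositions \ref{norms}(a)
and \ref{An}, we conclude that
\[
N^\nu\big(\widehat\theta_{n,m}-\theta\big)
=\mathcal H^\top\Lambda^{1/2}(A_1,A_2)^\top+o_{\Prob}(1)
\distr\mathcal N\big(0,\mathcal H^\top\Lambda\mathcal H\big).
\]
The theorem is proved. \qed

\medskip
\noindent{\bf The covariance matrices of Baran and Pap.} We finish by checking
that $\mathcal H^\top\Lambda\mathcal H$ agrees with the expressions of
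\citet{bp}. At a vertex, for $c=1$, it equals their matrix
\[
\Theta_{\alpha,\beta}
=2\begin{bmatrix}1&0&-\beta\\0&1&-\alpha\\-\beta&-\alpha&2\end{bmatrix}.
\]
On $\mathcal E_1$ their covariance is the adjugate of
\[
\Sigma_{\alpha,\beta}=\begin{bmatrix}1&\alpha|\beta|&|\beta|\\
\alpha|\beta|&1&\alpha\\|\beta|&\alpha&1\end{bmatrix}.
\]
This symmetric matrix annihilates $h:=(0,1,-\alpha)^\top$, and its $(2,2)$
cofactor is $1-\beta^2\neq0$. Its adjugate is therefore
$(1-\beta^2)hh^\top=\mathcal H^\top\Lambda\mathcal H$. Interchanging the two
lattice directions gives the case $\mathcal E_2$.

Now let $\theta\in\mathcal F_+$ and $\sigma=\tau=1$. Let $S_{k,\ell}$ be the
sum of independent binomial variables with parameters $(k,\alpha)$ and
$(\ell,1-\beta)$, and put
\begin{gather*}
d^{\alpha,\beta}_{k,\ell}:=\Prob(S_{k,\ell}=k+1)-\Prob(S_{k,\ell}=k),\\
\varrho^{(1)}_{\alpha,\beta}:=\sum_{k,\ell\geq0}
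 \big(d^{\alpha,\beta}_{k,\ell}\big)^2,\qquad
\varrho^{(2)}_{\alpha,\beta}:=\sum_{k,\ell\geq0}
 d^{\alpha,\beta}_{k,\ell}\,d^{\beta,\alpha}_{\ell,k}.
\end{gather*}
Their covariance is $\mathcal H^\top\mathcal K^{-1}\mathcal H$, where
\[
\mathcal K:=\begin{bmatrix}
(1-\alpha^2)^{-1}+(1-\beta)^2\varrho^{(1)}_{\beta,\alpha}&
(1-\alpha)(1-\beta)\varrho^{(2)}_{\alpha,\beta}\\[1mm]
(1-\alpha)(1-\beta)\varrho^{(2)}_{\alpha,\beta}&
(1-\beta^2)^{-1}+(1-\alpha)^2\varrho^{(1)}_{\alpha,\beta}
\end{bmatrix}.
\]
We claim that $\mathcal K$ is the Gram matrix of $f_1$ and $f_2$. With
$x:=\alpha+(1-\alpha)/t$ and $y:=\beta+(1-\beta)t$ we have
$\E\,t^{S_{k,\ell}-k}=x^ky^\ell$. Let $g_{k,\ell}$ be the constant term of
this Laurent polynomial in $t$. Then $g_{k,0}=\alpha^k$ and
$g_{0,\ell}=\beta^\ell$, and the identity $xy=\alpha y+\beta x+\gamma$ gives
\[
g_{k,\ell}=\alpha g_{k-1,\ell}+\beta g_{k,\ell-1}+\gamma g_{k-1,\ell-1},
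\qquad k,\ell\geq1 .
\]
So the $g_{k,\ell}$ are the coefficients of $1/\varphi$, a fact due to
\citet[Corollary 2.2]{baran}. Since $x-1=(1-\alpha)(1/t-1)$, it follows that,
for $k,\ell\geq0$,
\[
f_2[k,0]=0,\qquad f_2[0,\ell+1]=\beta^\ell,\qquad
f_2[k+1,\ell+1]=g_{k+1,\ell}-g_{k,\ell}=(1-\alpha)d^{\alpha,\beta}_{k,\ell}.
\]
Symmetrically, $f_1[0,\ell]=0$, $f_1[k+1,0]=\alpha^k$ and
$f_1[k+1,\ell+1]=(1-\beta)d^{\beta,\alpha}_{\ell,k}$. This proves the claim.
By \eqref{l2} and \eqref{orth}, $\mathcal K^{-1}=\Lambda$, as required.
Comparing entries, we also obtain
\[
\varrho^{(1)}_{\alpha,\beta}=\frac1{(1-\alpha)(1-\beta^2)(\alpha+\beta)},
\qquad\varrho^{(2)}_{\alpha,\beta}=0 .
\]

\end{document}
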